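# How Much Can Independence Improve IV Regressions without Exclusion Restrictions? Exact Minimax Risk with a Binary Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best attainable precision for the coefficient of a binary endogenous regressor in a linear model with no excluded instrument. With unit error variance, the estimator of Gao and Wang (2023) has asymptotic variance $1/(n\kappa^2)$, where $\kappa$ is the distance from the propensity score to the affine functions. We find the exact asymptotic minimax mean squared error when their mean independence condition is strengthened to full independence. We assume that the propensity score lies in a known finite-dimensional space and that the conditional variance of the treatment varies with the covariates. The error has variance at most one. It is either normal, or has a bounded eighth moment and a characteristic function no smaller in modulus than the standard normal one. If $\kappa\gg n^{-1/4}$, the risk $1/(n\kappa^2)$ cannot be improved. If $\sqrt{\log n/n}\ll\kappa\ll n^{-1/4}$, it can be multiplied by a universal constant, about $0.48$, and by no smaller one. For weaker nonlinearity, including a linear first stage, the minimax risk is $\pi^2/\log n$. The lower bounds hold even with a known propensity score, threshold-crossing selection and exactly normal errors. We also find the shortest fixed-length confidence intervals.

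**Keywords:** endogeneity, exclusion restriction, included instrument, independence, minimax lower bound, weak identification

## 1 Introduction

When no excluded instrumental variable (IV) is available, an endogenous linear regression can still be estimated from the nonlinearity of its first stage. Gao and Wang (2023) develop this idea under mean independence, with a binary treatment as their leading example. However, a propensity score may be almost linear over the observed range of the covariates, and the estimator is then imprecise. A natural response is to assume more about the error, since the arguments offered for mean independence usually support full independence as well.

In this paper we determine how much precision such assumptions can guarantee. Unless the nonlinearity is barely detectable, they can remove at most about half of the worst-case mean squared error (MSE).

To see the obstacle, consider
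$$Y_i=\alpha_0+\beta_0Z_i+\gamma_0X_i+\epsilon_i,\qquad X_i=\mathbb 1\{U_i\le p(Z_i)\},$$
where $U_i$ is uniform on $[0,1]$ and $(\epsilon_i,U_i)$ is independent of $Z_i$. Write $p=\ell+r$, where $\ell$ is the best affine approximation of $p$, and let $\kappa^2=E[r(Z_i)^2]$. Given $g>0$ and an independent noise term $V_i$, compare the two structures
$$\gamma_0=\pm g,\qquad \alpha_0+\beta_0z=\mp g\,\ell(z),\qquad \epsilon_i=V_i\pm g(2U_i-1).$$
They generate
$$Y_i=\pm g\,r(Z_i)\pm g\,\xi_i+V_i,\qquad \xi_i:=2U_i-1+X_i-p(Z_i).\tag{1}$$
Given $(X_i,Z_i)$, the variable $\xi_i$ is uniform on an interval centered at zero, so the sign in front of it has no observable effect. The two structures therefore differ only through $\pm g\,r(Z_i)$, which is exactly the variation that Gao and Wang already use.

One might hope to rule out this example by assuming normal errors, because a normal distribution has no uniform convolution factor. We show that it has one up to an error of order $e^{-\pi^2/(2g^2)}$, apart from powers of $g$. A sample of size $n$ cannot detect that error until $g$ reaches $\pi/\sqrt{\log n}$.

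We then show that this example is the worst case whenever $\kappa\ll n^{-1/4}$, and we find the worst case for larger $\kappa$ too. Table 1 summarizes the results. They require a first stage in a known finite-dimensional space, variation in $\operatorname{Var}(X_i\mid Z_i)$, and an error variance of at most one. They apply both to normal errors and to a nonparametric class of errors defined by a moment bound and a lower bound on the characteristic function.

**Table 1.** Asymptotically exact minimax performance for $\gamma_0$.

| Nonlinearity | Minimax MSE | Half-length of the best fixed-length 95% interval |
|---|---|---|
| $\kappa\gg n^{-1/4}$ | $1/(n\kappa^2)$ | $1.960/(\sqrt n\,\kappa)$ |
| $\sqrt{\log n/n}\ll\kappa\ll n^{-1/4}$ | $\rho^*/(n\kappa^2)$, with $\rho^*\approx0.48$ | $1.645/(\sqrt n\,\kappa)$ |
| $0\le\kappa\ll\sqrt{\log n/n}$ | $\pi^2/\log n$ | $\pi/\sqrt{\log n}$ |

In the first row, the estimator of Gao and Wang is minimax. In the second, independence replaces the two-sided normal critical value by the one-sided one. Only in the third does it change the rate. We also obtain the exact risk between the last two rows and, for normal errors, between the first two. All of these are worst-case statements: at particular distributions, independence can help much more.

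Our paper is closest to the work on identification through a nonlinear first stage. Besides Gao and Wang (2023), this includes Tsyawo (2023) on conditional moment estimators and Pan et al. (2024) on marginal treatment effects. With a fixed first stage and homoskedastic errors, the variance $1/(n\kappa^2)$ is the bound of Chamberlain (1987) for the conditional mean model. That bound does not apply to estimators that use independence or normality.

A second line of work exploits restrictions beyond the conditional mean. Poirier (2017) studies efficient estimation under independence, and Saengkyongam et al. (2022) show that independence can identify parameters that mean restrictions do not. Loh (2019) derives polynomial equations from independence when the regressor is discrete. He obtains finite identified sets, examples of non-identification, and asymptotic normality under a rank condition. Our estimator starts from one such equation, a quadratic, in the manner of the variance restrictions of Rigobon (2003); see also Lewbel (2012, 2018). To our knowledge, this literature contains neither the minimax rate nor the minimax constant for the present model.

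Lastly, we borrow several ideas from the theory of irregular estimation. Drifting first stages follow Staiger and Stock (1997). The scale $n^{-1/4}$ and the accompanying sign ambiguity are familiar from Sargan (1983) and Rotnitzky et al. (2000). The two-point prior and its hyperbolic tangent rule come from the bounded normal mean problem (Casella and Strawderman, 1981). Logarithmic rates caused by normal errors are classical in deconvolution (Carroll and Hall, 1988; Fan, 1991), and our use of Poisson summation parallels quantization theory (Widrow, Kollár and Liu, 1996). Recently, Yang and Wu (2026) have obtained exact minimax constants near non-identification in other models, such as logistic errors-in-variables regression. Song (2026) has obtained minimax rates in the Gaussian sample selection model.

Section 2 sets up the model and gives the main lower bound, and Section 3 relates it to existing methods. Section 4 gives matching estimators and intervals. Section 5 treats the boundary $\kappa\asymp n^{-1/4}$, and Section 6 concludes. Proofs are in the Appendix.

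## 2 A Lower Bound without Exclusion

### 2.1 Model and Minimax Risk

We observe $n$ independent copies of $(Y,X,Z)$, where $X\in\{0,1\}$, $Z\in\mathbb R^{d_z}$ and
$$Y=\alpha_0+Z'\beta_0+\gamma_0X+\epsilon.\tag{2}$$
The coefficients $(\alpha_0,\beta_0)$ are unrestricted, and $|\gamma_0|\le\Gamma$ for a fixed $\Gamma>0$. The propensity score $p_n(z):=E[X\mid Z=z]$ may depend on $n$. We reserve $\pi$ for the number $3.14\ldots$, write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and let $N$ denote a standard normal variable.

Let $\ell_n$ be the $L^2$ projection of $p_n$ on the affine functions of $Z$. Define
$$r_n:=p_n-\ell_n,\qquad \kappa_n^2:=E[r_n(Z)^2],\qquad a_n:=\sqrt n\,\kappa_n,$$
$$w_n:=p_n(1-p_n),\qquad \omega_n:=w_n-E[w_n(Z)],\qquad \nu_n^2:=E[\omega_n(Z)^2].$$
The nonlinearity condition of Gao and Wang is $\kappa_n>0$. For homoskedastic errors with variance $\sigma^2$, the entry for $\gamma_0$ in their asymptotic variance matrix is $\sigma^2/\kappa_n^2$. We allow $\kappa_n=0$.

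**Assumption 1 (Series First Stage).** The distribution of $Z$ does not depend on $n$, and $(1,Z')$ are not multicollinear. There is a known finite vector $b(z)$ of functions, bounded on the support of $Z$, whose span contains $1$, the coordinates of $z$, and every $p_n$.

**Assumption 2 (Variance Relevance).** $\liminf_n\nu_n>0$.

We consider two classes of structures satisfying (2), both with the given distribution of $Z$ and the given $p_n$.

- The *normal selection model* $\mathcal N_n$ requires $X=\mathbb 1\{U\le p_n(Z)\}$ and $(\epsilon,U)\perp Z$, with $U$ uniform on $[0,1]$ and $\epsilon\sim N(0,\sigma^2)$ for some $0<\sigma\le1$. The copula of $(\epsilon,U)$ is unrestricted.
- The *independence model* $\mathcal I_n$ requires $\epsilon\perp Z$, $E\epsilon=0$, $\sigma^2:=E\epsilon^2\le1$, $E\epsilon^8\le C_8$ for a fixed $C_8\ge105$, and
$$|Ee^{\mathrm it\epsilon}|\ge e^{-t^2/2}\quad\text{for all }t\in\mathbb R.\tag{3}$$

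Clearly $\mathcal N_n\subset\mathcal I_n$. Any other known bound on the scale of $\epsilon$ is handled by rescaling $Y$. The minimax risk of a class $\mathcal P$ is
$$R_n(\mathcal P):=\inf_{\bar\gamma}\sup_{\mathcal P}E(\bar\gamma-\gamma_0)^2,$$
where the infimum is over all estimators, including those that use $p_n$.

For $h\ge0$, let
$$\psi(h):=E\big[(1-\tanh(h^2+hN))^2\big]=e^{-h^2/2}E[\operatorname{sech}(hN)].$$
This is the Bayes MSE for a uniformly random sign $s$ given the observation $hs+N$. It decreases from $\psi(0)=1$. Define
$$B_n:=\max_{0\le g\le\pi/\sqrt{\log n}}g^2\psi(a_ng),\qquad \rho^*:=\max_{h\ge0}h^2\psi(h).$$
Numerical integration gives $\rho^*\approx0.48$, attained near $h=1.23$.

**Theorem 1 (Lower Bound).** *Under Assumption 1,*
$$\liminf_{n\to\infty}R_n(\mathcal N_n)/B_n\ge1.$$
*This remains true if $\sigma$ is known to equal one.*

The theorem places no restriction on $\kappa_n$. Directly from the definition,
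$$B_n\sim\frac{\rho^*}{n\kappa_n^2}\quad\text{if }\frac{n\kappa_n^2}{\log n}\to\infty,\qquad\qquad B_n\sim\frac{\pi^2}{\log n}\quad\text{if }\frac{n\kappa_n^2}{\log n}\to0.$$

### 2.2 Two Nearly Equivalent Structures

Theorem 1 rests on the symmetry in (1). Given $Z$ and $X=1$, the variable $\xi=2U-p_n(Z)$ is uniform on $[-p_n(Z),p_n(Z)]$. Given $Z$ and $X=0$, the variable $\xi=2U-1-p_n(Z)$ is uniform on $[p_n(Z)-1,1-p_n(Z)]$. Hence
$$(\xi,X,Z)\overset d=(-\xi,X,Z).\tag{4}$$

The next lemma moves the example into $\mathcal N_n$. Let $H$ denote the Hellinger distance, with $H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 1 (An Approximate Uniform Factor).** *There are absolute constants $g_0,C>0$ with the following property. For $0<g\le g_0$, there are a positive even density $f_g$ and a pair $(\epsilon,U)$, with exactly standard normal and uniform marginals, such that*
$$H^2\big(\mathcal L(\epsilon,U),\ \mathcal L(V+g(2U-1),U)\big)\le Cg^{-1}e^{-\pi^2/g^2},$$
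*where $V\sim f_g$ is independent of $U$. The density $f_g$ is Lipschitz. As $g\to0$, $f_g\to\varphi$ uniformly and $(\sqrt{f_g})'\to(\sqrt\varphi)'$ in $L^2(\mathbb R)$.*

The exponent in this bound produces the constant $\pi^2$. The convergence of the derivatives ensures that a shift of $V$ is asymptotically as hard to detect as a shift of a standard normal variable, which produces $\psi$.

### 2.3 Discussion about the Assumptions

Assumption 1 allows an arbitrary propensity score when $Z$ has finite support, by taking $b$ to be the cell dummies. For bounded continuous $Z$, it allows polynomial or spline first stages of fixed dimension. The proof of Theorem 1 uses the finite span only through the inequality $\|r_n\|_\infty\le C\kappa_n$.

Assumption 2 holds if $p_n$ converges uniformly to a function whose distribution is not concentrated on a set of the form $\{c,1-c\}$. Thus three distinct limiting values of the propensity score are enough, even if it is exactly linear.

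Condition (3) holds for every scale mixture of centered normals with variance at most one, by Jensen's inequality. It also holds for every infinitely divisible distribution with variance at most one, by the Lévy–Khintchine formula and $1-\cos x\le x^2/2$. Some condition of this kind is needed: otherwise (1) shows that $\gamma_0$ is not identified when $\kappa_n=0$.

## 3 Discussion

### 3.1 Comparison: An Excluded Instrument

Suppose that $p_n$ is a fixed, nonconstant affine function. If $\beta_0$ is known to be zero, two-stage least squares is $\sqrt n$-consistent. If it is not, Theorem 1 shows that the worst-case root MSE is asymptotically at least $\pi/\sqrt{\log n}$ error standard deviations. This expression still exceeds $0.8$ at $n=10^6$.

### 3.2 Comparison: The Heckman Correction

The model $\mathcal N_n$ can be written with the standard normal selection error $\Phi^{-1}(U)$. It therefore keeps both normal marginals of Heckman's (1979) approach, as well as independence and threshold crossing, and drops only the Gaussian copula. By Theorem 1, the two normal marginals alone cannot guarantee a polynomial rate when the propensity score is linear.

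The least favorable copula makes the control function nearly linear in $U$. A linear control function is the specification of Olsen (1980), who noted that his correction needs an excluded variable. That observation concerns conditional means. Equation (4) and Lemma 1 show that the ambiguity extends to the entire distribution of the data and survives normality of $\epsilon$ up to an exponentially small error.

### 3.3 Relationship to Quantile and Higher-Moment Restrictions

Up to the intercept, every structure in $\mathcal N_n$ satisfies the quantile exogeneity condition of Gao and Wang (2023, Section 5.1) at every quantile. It also satisfies $E[\epsilon^k\mid Z]=E[\epsilon^k]$ for every $k$. Theorem 1 therefore applies to any procedure that pools quantile regressions, variance restrictions or higher moments.

## 4 Estimation and Inference

### 4.1 A Two-Root Estimator

Let $\mathbb E_n$ denote the sample average. Let $\hat p$ be the least squares fit of $X$ on $b(Z)$, and let $\hat r$ be the residual from regressing $\hat p(Z)$ on $(1,Z')$. With this first stage, the estimator of Gao and Wang is
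$$\hat\gamma:=\frac{\mathbb E_n[\hat r(Z)Y]}{\hat\kappa^2},\qquad \hat\kappa^2:=\mathbb E_n[\hat r(Z)^2],\qquad \hat a:=\sqrt n\,\hat\kappa.$$
When $Z$ has finite support and $b$ consists of the cell dummies, their three estimators all equal $\hat\gamma$.

Let $\check Y$ and $\check X$ be the residuals from regressing $Y$ and $X$ on $b(Z)$, and put $\hat\omega:=\hat p(1-\hat p)-\mathbb E_n[\hat p(1-\hat p)]$. Since $\epsilon$ is homoskedastic, the quadratic
$$\hat F(\gamma):=\mathbb E_n\big[\hat\omega(Z)(\check Y-\gamma\check X)^2\big]=\hat A\big[(\gamma-\hat m)^2-\hat D\big]\tag{5}$$
nearly vanishes at $\gamma_0$. Here $\hat A:=\mathbb E_n[\hat\omega\check X^2]$, $\hat m:=\mathbb E_n[\hat\omega\check X\check Y]/\hat A$ and $\hat D:=-\hat F(\hat m)/\hat A$. With $\hat g:=\sqrt{\max(\hat D,0)}$, we call $\hat m\pm\hat g$ the two roots. One of them is within $O_p(n^{-1/4})$ of $\gamma_0$, and there are two ways to use this fact.

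The first weights the roots according to the evidence in $\hat\gamma$:
$$\hat\gamma_{avg}:=\hat m+\hat g\tanh\big(\hat a^2\hat g(\hat\gamma-\hat m)\big).$$
The second uses the empirical characteristic function. Let $\hat\gamma_{cf}$ be the root with the larger value of
$$\big|\mathbb E_n\exp\{\mathrm i\pi(\check Y-\gamma\check X)/\hat g\}\big|.\tag{6}$$
Because $X$ is an integer, moving to the wrong root multiplies each term by $e^{\pm2\pi\mathrm i\hat p(Z)}$, which shrinks the average.

With $t_n^2:=\log n-\sqrt{\log n}$, our estimator is
$$\tilde\gamma:=\begin{cases}\hat\gamma_{cf}&\text{if }\hat g\ge\pi/t_n\text{ and }\hat a\le\log n,\\ \hat\gamma_{avg}&\text{otherwise.}\end{cases}$$
It uses neither $p_n$ nor the distribution of $\epsilon$. Ratios with a zero denominator are set to zero. When we evaluate the MSE of an estimator, its final value is truncated to $[-\Gamma,\Gamma]$.

**Theorem 2 (Exact Minimax Risk).** *Suppose that Assumptions 1 and 2 hold, and let $\mathcal P_n$ be either $\mathcal N_n$ or $\mathcal I_n$.*

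*(a) If $n^{1/4}\kappa_n\to0$, then $R_n(\mathcal P_n)\sim B_n$, and $\tilde\gamma$ attains this risk.*

*(b) If $a_n\to\infty$, the maximum MSE of $\hat\gamma$ over $\mathcal P_n$ is asymptotic to $1/(n\kappa_n^2)$. If $n^{1/4}\kappa_n\to\infty$, then also $R_n(\mathcal P_n)\sim1/(n\kappa_n^2)$.*

The threshold has a simple explanation. Equation (5) locates the pair of roots to within $n^{-1/4}$ in the worst case, while $\hat\gamma$ has error of order $1/a_n$. When the former is much smaller, the problem reduces to a choice between two known points.

### 4.2 Fixed-Length Confidence Intervals

Fix $\tau\in(0,1/2)$ and write $z_q:=\Phi^{-1}(q)$. Let $L_n(\mathcal P)$ be the infimum of the constants $L$ for which some estimator satisfies $P(|\bar\gamma-\gamma_0|\le L)\ge1-\tau$ throughout $\mathcal P$.

**Theorem 3 (Shortest Intervals).** *Suppose that Assumptions 1 and 2 hold, and let $\mathcal P_n$ be either $\mathcal N_n$ or $\mathcal I_n$.*

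*(a) If $n^{1/4}\kappa_n\to0$, then, with $1/0:=\infty$,*
$$L_n(\mathcal P_n)\sim L_n^*:=\min\Big\{\frac{z_{1-\tau}}{\sqrt n\,\kappa_n},\ \frac{\pi}{\sqrt{\log n}}\Big\}.$$

*(b) If $n^{1/4}\kappa_n\to\infty$, then $L_n(\mathcal P_n)\sim z_{1-\tau/2}/(\sqrt n\,\kappa_n)$.*

## 5 Extension: The Boundary $\kappa_n\asymp n^{-1/4}$

At the boundary, the first two conditional moments carry comparable information. The limit problem is a normal mean restricted to a parabola, the basic example of a curved family in Efron (1975). Let $M(\lambda)$ be the minimax MSE for estimating $h\in\mathbb R$ from
$$(S,T)\sim N\big((h,\lambda h^2),I_2\big).\tag{7}$$
Then $M(0)=1$ and $\rho^*\le M(\lambda)\le1$. The upper bound comes from the estimator $S$. The lower bound comes from a symmetric two-point prior, under which $T$ is uninformative.

**Theorem 4 (Boundary Risk).** *Suppose that Assumptions 1 and 2 hold and that*
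$$\lambda_n:=\frac{\nu_n}{\sqrt{2n}\,\kappa_n^2}\to\lambda\in(0,\infty).$$
*Then $R_n(\mathcal N_n)\sim M(\lambda)/(n\kappa_n^2)$.*

Every sequence of first stages satisfying Assumptions 1 and 2 has a subsequence covered by Theorem 2 or Theorem 4. The two theorems thus give a complete first-order description of the minimax MSE in the normal selection model.

## 6 Conclusion

For a binary treatment with no excluded instrument, and under Assumptions 1 and 2, independence and normality do not improve the worst-case rate of Gao and Wang's estimator as long as $n\kappa_n^2\gg\log n$. They improve its constant by the factor $\rho^*$ when, in addition, $\kappa_n\ll n^{-1/4}$, and not at all when $\kappa_n\gg n^{-1/4}$. With a linear first stage, the best worst-case MSE is $\pi^2/\log n$. We have not treated first stages of growing dimension, nonbinary treatments, or the exact risk when $\nu_n\to0$.

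## A Proofs

Constants $C$ may change from line to line and do not depend on $n$ or on the structure. We normalize $E[b(Z)b(Z)']=I$. Since $r_n$ is in the span of $b$, we have $\|r_n\|_\infty\le C\kappa_n$.

We use two classical results.

**(F1)** (Oosterhoff and van Zwet, 1979, Theorem 2.) Let $q_{n,+}$ and $q_{n,-}$ be densities with $nH^2(q_{n,+},q_{n,-})\to h^2<\infty$. Suppose that for every $\eta>0$,
$$n\int_{\{|q_{n,+}-q_{n,-}|\ge\eta q_{n,-}\}}(\sqrt{q_{n,+}}-\sqrt{q_{n,-}})^2\to0.$$
Then, for $n$ independent draws from $q_{n,-}$, the log likelihood ratio of $q_{n,+}$ to $q_{n,-}$ converges in distribution to $N(-2h^2,4h^2)$.

**(F2)** (Asymptotic minimax theorem; Le Cam, 1986; van der Vaart, 1991.) Suppose that the experiments $(P_{n,h}:h\in\mathbb R)$ converge to (7), in the sense of finite-dimensional convergence of likelihood ratios. Let $l(x)=x^2$ or $l(x)=\mathbb 1\{|x|>c\}$. For any estimators $\delta_n$,
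$$\sup_{J\text{ finite}}\ \liminf_n\ \max_{h\in J}E_{n,h}\,l(\delta_n-h)$$
is at least the minimax risk in (7). For $\lambda=0$, that risk is $1$ and $2\Phi(-c)$, respectively.

### A.1 Proof of Lemma 1

Write $y_k:=|x|+(2k+1)g$ and define
$$v(x):=2g\sum_{k\ge0}y_k\varphi(y_k).$$
This function is positive, even and continuous. For $x\ne0$,
$$v'(x)=\operatorname{sgn}(x)\,2g\sum_{k\ge0}(1-y_k^2)\varphi(y_k).$$
These are Riemann sums with mesh $2g$ for integrals over $[|x|,\infty)$ that equal $\varphi(x)$ and $\varphi'(x)$. The integrands have bounded variation, so $|v-\varphi|+|v'-\varphi'|\le Cg$.

*Convolution with the uniform distribution.* Let $J_0(e,u):=v(e-g(2u-1))$ on $\mathbb R\times[0,1]$, and
$$\bar v(e):=\int_0^1J_0(e,u)\,du=\frac1{2g}\int_{e-g}^{e+g}v.$$
For $x\ge0$ we have $\int_x^\infty v=2g\sum_{k\ge0}\varphi(x+(2k+1)g)$. For $|e|\ge g$, telescoping gives $\bar v(e)=\varphi(e)$. For $|e|<g$, splitting the integral at zero gives $\bar v(e)=\Theta(g)-\Theta(e)+\varphi(e)$, where by Poisson summation
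$$\Theta(x):=\sum_{k\in\mathbb Z}\varphi(x+2kg)=\frac1{2g}\Big[1+2\sum_{j\ge1}e^{-\pi^2j^2/(2g^2)}\cos(\pi jx/g)\Big].$$
Hence $d:=\varphi-\bar v$ vanishes outside $(-g,g)$ and satisfies $|d|\le Cg^{-1}e^{-\pi^2/(2g^2)}$.

*Exact marginals.* Define $J(e,u):=J_0(e,u)+d(e)$. For small $g$ we have $v\ge1/4$ on $[-2g,2g]$, so $J>0$. Moreover,
$$\int_0^1J(e,u)\,du=\varphi(e),\qquad \int J(e,u)\,de=\int v+\int d=1,$$
because $\int v=\int\bar v$. Let $(\epsilon,U)$ have density $J$, and set $f_g:=v/\int v$. Then
$$\|\sqrt J-\sqrt{J_0}\|_2^2\le\iint\frac{d^2}{J_0}\le4\int d^2\le Cg^{-1}e^{-\pi^2/g^2}.$$
Normalizing $J_0$ moves $\sqrt{J_0}$ by $\big|\|\sqrt{J_0}\|_2-1\big|\le\|\sqrt J-\sqrt{J_0}\|_2$. This proves the Hellinger bound. It also shows $\int v\to1$, so $f_g\to\varphi$ uniformly.

*Derivatives.* For small $g$, the ratio $v'^2/v$ is uniformly bounded on $[-1,1]$. For $|x|>1$, the Cauchy–Schwarz inequality gives
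$$\frac{v'(x)^2}{v(x)}\le2g\sum_{k\ge0}y_k^3\varphi(y_k)\le C\,2g\sum_{k\ge0}e^{-y_k}\le Ce^{-|x|}.$$
Dominated convergence yields $(\sqrt{f_g})'\to(\sqrt\varphi)'$ in $L^2$. ∎

### A.2 Proof of Theorem 1

**Lemma 2.** *Suppose that Assumption 1 holds. Let $0<g_n\le(1-\eta)\pi/\sqrt{\log n}$ for a fixed $\eta\in(0,1)$, with $a_ng_n\to h<\infty$. For large $n$ there are two structures in $\mathcal N_n$, with $\sigma=1$ and $\gamma_0=\pm g_n$, such that:*

*(i) every estimator has average MSE at least $g_n^2(\psi(h)-o(1))$;*

*(ii) every test between them has average error probability at least $\Phi(-h)-o(1)$.*

*Proof.* Write $g=g_n$. Take $(\epsilon,U)$ from Lemma 1, independent of $Z$. Let $X=\mathbb 1\{U\le p_n(Z)\}$ and $Y=\pm[g(X-\ell_n(Z))+\epsilon]$. Both structures are in $\mathcal N_n$ for large $n$.

Since $g^{-1}e^{-\pi^2/g^2}$ increases on $(0,1]$,
$$ng^{-1}e^{-\pi^2/g^2}\le C\sqrt{\log n}\;n^{1-(1-\eta)^{-2}}\to0.$$
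Replacing $\epsilon$ by $V+g(2U-1)$ therefore changes the distribution of the sample by $o(1)$ in total variation. Estimators may be truncated to $[-g,g]$, so their MSE changes by $o(g^2)$.

After this replacement, by (4) and the symmetry of $V$, the observation is distributed as
$$\big([V\pm gr_n(Z)]+g\xi,\ X,\ Z\big).$$
This can be generated from $(V\pm gr_n(Z),Z)$ by drawing an independent $U$, without knowing the sign. It is thus enough to prove (i) and (ii) for the densities $q_\pm(x,z)=f_g(x\mp gr_n(z))$, taken relative to $dx\,P_Z(dz)$.

The quantity $\sqrt n\,g\|r_n\|_\infty$ is bounded. By Lemma 1 and continuity of translation in $L^2$,
$$\sqrt n(\sqrt{q_+}-\sqrt{q_-})=-\sqrt n\,gr_n(z)\int_{-1}^1(\sqrt{f_g})'(x+tgr_n(z))\,dt=-2\sqrt n\,gr_n(z)(\sqrt\varphi)'(x)+o(1)$$
in $L^2(dx)$, uniformly in $z$. Since $\int((\sqrt\varphi)')^2=1/4$, we get $nH^2\to h^2$. For every $K$, $q_+/q_-\to1$ uniformly on $\{|x|\le K\}$. The integral in (F1) is therefore at most $C\int_{|x|>K}((\sqrt\varphi)')^2+o(1)$, and so it tends to zero.

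By (F1), the log likelihood ratio $\Lambda_n$ converges to $N(-2h^2,4h^2)$ under $q_-$. This is its distribution in the problem of $N(-h,1)$ against $N(h,1)$. The Bayes MSE is $g^2E_-[2/(1+e^{-\Lambda_n})]$, and the Bayes testing error is $\frac12E_-[\min(1,e^{\Lambda_n})]$. Both expectations involve bounded continuous functions of $\Lambda_n$. The Bayes MSE is thus $g^2(\psi(h)+o(1))$, and the Bayes testing error tends to $\Phi(-h)$. ∎

To prove the theorem, let $g_n^*>0$ attain $B_n$. Since $h^2\psi(h)\to0$ as $h\to\infty$, the sequence $a_ng_n^*$ is bounded. Apply Lemma 2 with $g_n=(1-\eta)g_n^*$ along any subsequence on which $a_ng_n$ converges. As $\psi$ is positive, continuous and decreasing,
$$R_n(\mathcal N_n)\ge(1-o(1))\,g_n^2\psi(a_ng_n)\ge(1-o(1))(1-\eta)^2B_n.$$
Let $\eta\downarrow0$. ∎

### A.3 The Limit Experiment

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold and $\lambda_n\to\lambda\in[0,\infty)$. For each $h\in\mathbb R$ and all large $n$, there is a structure in $\mathcal N_n$ with $a_n\gamma_0\to h$, such that the resulting experiments converge to (7).*

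*Proof.* Fix $h$ and let $g:=h/a_n$, which is $O(n^{-1/4})$. Define
$$\chi_1(e):=e\,\mathbb 1\{|e|\le\log n\},\qquad \chi_2(e):=(e^2-c_n)\mathbb 1\{|e|\le\log n\},$$
where $c_n$ makes $E\chi_2(N)=0$. Let $(e^*,U)$ be independent of $Z$, with density
$$\varphi(e)\Big[1+g(2u-1)\chi_1(e)+\tfrac12g^2(6u^2-6u+1)\chi_2(e)\Big].$$
For large $n$ the bracket is at least $1/2$, and the marginals are exactly standard normal and uniform. Put
$$s^2:=(1-1/\log n)(1+g^2E[w_n(Z)]),\qquad Y:=s\,[g(X-\ell_n(Z))+e^*],$$
with $X=\mathbb 1\{U\le p_n(Z)\}$. Eventually $s\le1$, so this structure is in $\mathcal N_n$. Also $a_n\gamma_0=sh\to h$.

Let $\dot X:=X-p_n(Z)$. Integrating over $[0,p_n(Z)]$ and $[p_n(Z),1]$ gives
$$E[2U-1\mid X,Z]=-\dot X,\qquad E[6U^2-6U+1\mid X,Z]=\dot X^2-w_n(Z).$$
The density of $e^*$ given $(X,Z)$ is therefore
$$\varphi\cdot\big[1-g\dot X\chi_1+\tfrac12g^2(\dot X^2-w_n(Z))\chi_2\big].$$
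By Taylor's theorem, the ratio of the $N(-g\dot X,\,1-g^2w_n(Z))$ density to $\varphi$ equals
$$1-g\dot Xe+\tfrac12g^2(\dot X^2-w_n(Z))(e^2-1)+O(|g|^3)$$
in $L^2(\varphi)$, uniformly in $(X,Z)$. The truncation in $\chi_1,\chi_2$ contributes $O(1/n)$ in $L^2(\varphi)$. The squared Hellinger distance between the two conditional distributions is thus $O(g^6+n^{-2})=o(1/n)$.

Up to $o(1)$ in total variation for the sample, we may therefore take $Y/s$ to be $N(gr_n(Z),\,1-g^2w_n(Z))$ given $(X,Z)$. Then $Y^*:=Y/\sqrt{1-1/\log n}$ is conditionally normal with mean and variance
$$\frac{h}{\sqrt n}\frac{r_n(Z)}{\kappa_n}+o(n^{-1/2})\qquad\text{and}\qquad1-\frac{\sqrt2\,\lambda h^2}{\sqrt n}\frac{\omega_n(Z)}{\nu_n}+o(n^{-1/2}),$$
uniformly in $Z$. The distribution of $(X,Z)$ does not depend on $h$. Expanding the normal likelihood, the log likelihood ratio of $h$ against $0$ is
$$hS_n+\lambda h^2T_n-\tfrac12(h^2+\lambda^2h^4)+o_p(1),$$
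where
$$S_n:=\frac{\sqrt n\,\mathbb E_n[r_nY^*]}{\kappa_n},\qquad T_n:=-\frac{\sqrt n\,\mathbb E_n[\omega_n(Y^{*2}-1)]}{\sqrt2\,\nu_n}.$$
Under $h=0$, the variable $Y^*$ is standard normal and independent of $Z$. The weights $r_n/\kappa_n$ and $\omega_n/\nu_n$ are bounded, so $(S_n,T_n)\to_dN(0,I_2)$. This gives the likelihood ratios of (7). ∎

### A.4 Preliminary Results for the Estimators

Assumptions 1 and 2 hold from here on. Let $\hat\zeta$ be the least squares fit of $\epsilon$ on $b(Z)$, so that $\check Y-\gamma_0\check X=\epsilon-\hat\zeta(Z)$. Define
$$\tilde g:=\gamma_0-\hat m,\qquad u_1:=\hat a(\hat\gamma-\gamma_0),\qquad u_2:=\sqrt n(\hat D-\tilde g^2).$$

**Lemma 4.** *Uniformly over $\mathcal I_n$, there is an event $G$ with $P(G^c)=O(n^{-2})$ such that the following hold.*

*(i) Restricted to $G$, the variables $\hat a-a_n$, $u_1$, $u_2$, $\sqrt n\|\hat p-p_n\|_\infty$ and $\sqrt n\|\hat\zeta\|_\infty$ are bounded in $L^4$, and $\|\hat p\|_\infty\le C$.*

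*(ii) $\tilde g=g^0+O_p(n^{-1/2})$, where $g^0:=-E[\omega_n(Z)(X-p_n(Z))\epsilon]/\nu_n^2$.*

*(iii) $u_2=-\sqrt n\,\mathbb E_n[\omega_n(\epsilon^2-\sigma^2)]/\nu_n^2+o_p(1)$. If $a_n\to\infty$, then $u_1=\sqrt n\,\mathbb E_n[r_n\epsilon]/\kappa_n+o_p(1)$.*

*Proof.* Let $G_0:=\{\|\mathbb E_n[bb']-I\|\le1/2\}$. Write $O_q(c_n)$ for a variable whose $L^q$ norm on $G_0$ is at most $Cc_n$. For $q\in\{4,8\}$, an average of independent centered variables with bounded $q$th moments has $L^q$ norm $O(n^{-1/2})$. In particular, $P(G_0^c)=O(n^{-2})$.

On $G_0$, every $f$ in the span of $b$ satisfies $\|f\|_\infty\le C(\mathbb E_nf^2)^{1/2}$. The least squares fit of any variable $W$ on $b(Z)$ has supremum norm at most $C\|\mathbb E_n[bW]\|$, and likewise for $(1,Z')$. Apply this to $X$, $X-p_n$ and $\epsilon$ on $b(Z)$, and to $X-\ell_n$ on $(1,Z')$. We get $\|\hat p\|_\infty\le C$ and
$$\|\hat p-p_n\|_\infty+\|\hat\zeta\|_\infty+\|\hat r-r_n\|_\infty+\|\hat\omega-\omega_n\|_\infty=O_8(n^{-1/2}).\tag{8}$$
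Also $|(\mathbb E_nr_n^2)^{1/2}-\kappa_n|\le\kappa_n\|\mathbb E_n[bb']-I\|$, so $\hat a-a_n=O_4(1)$.

Since $E[\omega_n(X-p_n)^2]=\nu_n^2$, (8) gives $\hat A-\nu_n^2=O_4(n^{-1/2})$. Set $G:=G_0\cap\{\hat A\ge\nu_n^2/2\}$. Then $P(G^c)=O(n^{-2})$. Part (ii) follows from (8) and
$$\tilde g=-\mathbb E_n[\hat\omega\check X(\epsilon-\hat\zeta)]/\hat A.$$

Polynomials of degree at most three in $b$ form a fixed finite-dimensional space. Expanding in a basis shows that, simultaneously for all $f$ in this space,
$$|\mathbb E_n[f\epsilon]|\le\|f\|_\infty O_8(n^{-1/2}),\qquad|\mathbb E_n[f(\epsilon^2-\sigma^2)]|\le\|f\|_\infty O_4(n^{-1/2}).\tag{9}$$
By (5), $u_2=-\sqrt n\hat F(\gamma_0)/\hat A$. Since $\mathbb E_n\hat\omega=0$,
$$\hat F(\gamma_0)=\mathbb E_n[\hat\omega(\epsilon^2-\sigma^2)]-2\mathbb E_n[\hat\omega\hat\zeta\epsilon]+\mathbb E_n[\hat\omega\hat\zeta^2].$$
By (8) and (9), the first term is $O_4(n^{-1/2})$ and the others are $O_4(n^{-1})$. Replacing $\hat\omega$ by $\omega_n$ in the first term changes it by $O_p(n^{-1})$. This proves the claims about $u_2$.

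Finally, $u_1=0$ if $\hat\kappa=0$. Otherwise $u_1=\sqrt n\,\mathbb E_n[(\hat r/\hat\kappa)\epsilon]$, with $\|\hat r/\hat\kappa\|_\infty\le C$ on $G_0$. So $u_1=O_4(1)$ by (9). If $a_n\to\infty$, then $\|\hat r/\hat\kappa-r_n/\kappa_n\|_\infty\to_p0$, and (9) gives the expansion of $u_1$. ∎

Call $\gamma^\circ:=\hat m+\operatorname{sgn}(\tilde g)\hat g$ the *correct root*, with $\operatorname{sgn}(0):=1$. Its error $\Delta:=|\gamma^\circ-\gamma_0|=|\hat g-|\tilde g||$ satisfies
$$\max\{\Delta^2,\ \Delta\hat g\}\le|\hat g^2-\tilde g^2|\le|u_2|/\sqrt n.\tag{10}$$

**Lemma 5.** *Let $W_n:=G\cap\{\hat g\ge\pi/t_n,\ \hat\gamma_{cf}\ne\gamma^\circ\}$. Uniformly over $\mathcal I_n$, $P(W_n)=O((\log n)^{-k})$ for every $k$.*

*Proof.* Work on $G\cap\{\hat g\ge\pi/t_n\}$ and put $\hat t:=\pi/\hat g\le t_n$. At the correct root, the phase in (6) is
$$\hat t\big[\epsilon-\hat\zeta(Z)-(\gamma^\circ-\gamma_0)\check X\big].$$
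At the other root it is larger by $2\pi j(\hat p(Z)-X)$, for one $j\in\{-1,1\}$. The term $2\pi jX$ has no effect. So the two averages in (6) are within
$$t_n\|\hat\zeta\|_\infty+Ct_n^2|u_2|/\sqrt n+2\pi\|\hat p-p_n\|_\infty$$
of $\mathbb E_n[e^{\mathrm i\hat t\epsilon+2\pi\mathrm ijp_n(Z)}]$, with $j=0$ and $j=\pm1$ respectively. Here we used (10).

Bounding a function by its value at zero plus the integral of its derivative gives
$$E\sup_{0\le t\le t_n}\big|(\mathbb E_n-E)e^{\mathrm it\epsilon+2\pi\mathrm ijp_n(Z)}\big|\le(1+t_n)/\sqrt n.$$
Let $\phi$ be the characteristic function of $\epsilon$, and let $m_n:=|Ee^{2\pi\mathrm ip_n(Z)}|$. By independence, the criterion (6) equals $|\phi(\hat t)|$ at the correct root and $m_n|\phi(\hat t)|$ at the other, up to errors with $L^1$ norm $O(n^{-1/2}\log n)$.

For $p,p'\in[0,1]$ and $x=|p-p'|$,
$$|e^{2\pi\mathrm ip}-e^{2\pi\mathrm ip'}|=2\sin(\pi x)\ge4x(1-x)\ge4|p(1-p)-p'(1-p')|.$$
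Applying this to two independent copies of $p_n(Z)$ gives $1-m_n^2\ge16\nu_n^2$. By (3), the gap between the two leading terms is at least
$$8\nu_n^2e^{-t_n^2/2}=8\nu_n^2\,n^{-1/2}e^{\sqrt{\log n}/2}.$$
Markov's inequality yields $P(W_n)\le C(\log n)e^{-\sqrt{\log n}/2}$. ∎

**Lemma 6.** *For $x\ge0$, let $Q(x,y,u):=x\tanh(x(y+u))-y$.*

*(i) $|Q(x,y,u)|\le C(1+|x-|y||+|u|)$. Moreover, $Q\to0$ if $|y|\to\infty$, $x-|y|\to0$ and $u$ stays bounded.*

*(ii) For $h\ge0$ and $0\le\sigma\le1$, $E[(1-\tanh(h^2+h\sigma N))^2]\le\psi(h)$.*

*Proof.* (i) By symmetry take $y\ge0$. Then $|Q|\le|x-y|+x(1-\tanh(x(y+u)))$. If $x\le2(|x-y|+|u|)$, the last term is at most $2x\le4(|x-y|+|u|)$. Otherwise $y+u\ge x/2$, and the term is at most $2xe^{-x^2}$. Both claims follow.

(ii) Take $h>0$. Let $f(s):=(1-\tanh s)^2$ and $\vartheta:=\tanh s$. Then $f''(s)=2(1-\vartheta^2)(1-\vartheta)(1+3\vartheta)$. For $s>0$ we have $f''(s)>0$ and
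$$e^{2s}f''(s)+f''(-s)=4(1-\vartheta^2)(1+\vartheta)>0.$$
For $0<\sigma\le1$, the $N(h^2,h^2\sigma^2)$ density at $s>0$ is $e^{2s/\sigma^2}\ge e^{2s}$ times its value at $-s$. Hence $Ef''(h^2+h\sigma N)>0$. The derivative of $Ef(h^2+h\sigma N)$ in $\sigma^2$ is $\frac12h^2Ef''(h^2+h\sigma N)$, so the maximum is at $\sigma=1$. ∎

### A.5 Proof of Theorem 2

Since $\mathcal N_n\subset\mathcal I_n$, it is enough to prove lower bounds over $\mathcal N_n$ and upper bounds over $\mathcal I_n$. For upper bounds we take an arbitrary sequence of structures and pass to subsequences, along which the error standard deviation converges to a limit $\sigma\in[0,1]$. Truncation to $[-\Gamma,\Gamma]$ never increases the error and bounds the loss. We may therefore discard any event whose probability is of smaller order than the claimed risk. When $a_n\to\infty$, Lemma 4(iii) and Lyapunov's theorem give $u_1\to_d\sigma N$.

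**(b)** Discard $G^c$ and $G\cap\{|\hat a-a_n|>a_n/2\}$, which have total probability $O(n^{-2}+a_n^{-4})=o(a_n^{-2})$. On the remaining event, $a_n(\hat\gamma-\gamma_0)=(a_n/\hat a)u_1$ is bounded in $L^4$ and converges to $\sigma N$. So the maximum MSE of $\hat\gamma$ is at most $(1+o(1))a_n^{-2}$. This value is attained with $\gamma_0=0$ and $\sigma=1$. If $n^{1/4}\kappa_n\to\infty$, then $\lambda_n\to0$. Lemma 3 and (F2) give $\liminf a_n^2R_n(\mathcal N_n)\ge1$.

**(a)** The lower bound is Theorem 1. For the upper bound, we may assume $a_n/\sqrt{\log n}\to\mu\in[0,\infty]$.

*Case $\mu=\infty$.* Here $B_n=\rho^*/a_n^2$ for large $n$. Discard the two events in part (b). If $a_n\le2\log n$, also discard $W_n$, by Lemma 5. If $a_n>2\log n$, then $\hat a>\log n$ on the remaining event, so $\hat\gamma_{cf}$ is not used. In either case $\tilde\gamma$ now equals $\gamma^\circ$ or $\hat\gamma_{avg}$. Thus
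$$\hat a|\tilde\gamma-\gamma_0|\le\hat a\Delta+|Q(\hat a\hat g,\hat a\tilde g,u_1)|.$$
Since $a_n=o(n^{1/4})$, (10) gives $\hat a\Delta\to0$ in $L^4$ on this event.

Pass to a subsequence with $a_ng^0\to h\in[-\infty,\infty]$. By Lemma 4(ii), $\hat a\tilde g\to_ph$. By Lemma 6(i), the right side is bounded in $L^4$. It converges in distribution to $|Q(|h|,h,\sigma N)|$ if $h$ is finite, and to zero otherwise. By Lemma 6(ii),
$$EQ(|h|,h,\sigma N)^2\le h^2\psi(|h|)\le\rho^*.$$
As $a_n/\hat a\le2$ and $a_n/\hat a\to_p1$, the MSE is at most $(1+o(1))B_n$.

*Case $\mu<\infty$.* Here $B_n\log n\to\max_{0\le c\le\pi}c^2\psi(\mu c)>0$. Discard $G^c$, $W_n$ and $G\cap\{\hat a>\log n\}$. The last has probability $O((\log n)^{-4})$. On the remaining event,
$$|\tilde\gamma-\gamma_0|\le\Delta+\mathbb 1\{\hat g<\pi/t_n\}\,|\hat\gamma_{avg}-\gamma_0|.$$
By (10), $\sqrt{\log n}\,\Delta\to0$ in $L^4$. Since $|\hat\gamma_{avg}-\gamma_0|\le2\hat g+\Delta$, the right side times $\sqrt{\log n}$ is bounded in $L^4$.

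Pass to a subsequence with $\sqrt{\log n}\,g^0\to c\in[-\infty,\infty]$. Then $\sqrt{\log n}\,\hat g\to_p|c|$. If $|c|>\pi$, the indicator tends to zero in probability, and the MSE is $o(1/\log n)$. If $|c|\le\pi$, then
$$\sqrt{\log n}\,(\hat\gamma_{avg}-\gamma_0)\to_d|c|\tanh\big(\mu|c|(\mu c+\sigma N)\big)-c.$$
When $\mu=0$, this uses only the tightness of $u_1$. By Lemma 6(ii), the limit has second moment at most $c^2\psi(\mu|c|)$. Again the MSE is at most $(1+o(1))B_n$. ∎

### A.6 Proof of Theorem 3

**(b)** The upper bound follows from $a_n(\hat\gamma-\gamma_0)\to_d\sigma N$ with $\sigma\le1$, along subsequences of any sequence of structures. For the lower bound, take $c<c'<z_{1-\tau/2}$. By Lemma 3 and (F2) with the loss $\mathbb 1\{|x|>c'\}$, an interval of half-length $c/a_n$ has worst-case non-coverage at least $2\Phi(-c')-o(1)$, which eventually exceeds $\tau$.

**(a)** For the lower bound, apply Lemma 2 with $g_n=(1-\eta)L_n^*$, so that any subsequential limit $h$ is less than $z_{1-\tau}$. An interval of half-length less than $g_n$ contains at most one of $\pm g_n$. Coverage $1-\tau$ would thus give a test with both error probabilities at most $\tau<\Phi(-h)$, contradicting Lemma 2(ii).

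For the upper bound, use the half-length $(1+2\eta)L_n^*$. Center the interval at $\hat m$ if $\hat g\le(1+\eta)L_n^*$. Otherwise center it at a root: at $\hat\gamma_{cf}$ if $L_n^*=\pi/\sqrt{\log n}$, and at $\hat m+\operatorname{sgn}(\hat\gamma-\hat m)\hat g$ if not.

By (10), $\Delta=O_p(n^{-1/4})=o_p(L_n^*)$. Up to probability $o(1)$, coverage therefore fails only if $\hat g>(1+\eta)L_n^*$ and the wrong root is chosen. For the first rule, this has probability $o(1)$ by Lemma 5.

For the second rule, $a_n\to\infty$. Pass to a subsequence with $a_ng^0\to h\in[-\infty,\infty]$. If $|h|<(1+\eta)z_{1-\tau}$, a root is used with probability $o(1)$. Otherwise, since $a_n(\hat\gamma-\hat m)=a_n\tilde g+u_1+o_p(1)$, the wrong sign has limiting probability at most $\Phi(-(1+\eta)z_{1-\tau})<\tau$. So coverage is at least $1-\tau$ throughout $\mathcal I_n$ for large $n$. Let $\eta\downarrow0$. ∎

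### A.7 Proof of Theorem 4

The lower bound follows from Lemma 3 and (F2). The upper bound has two steps.

*Step 1: a regular, nearly minimax rule for (7).* Fix $\eta>0$ and write $S=h+N_1$ and $T=\lambda h^2+N_2$. Let $\delta_1(s,t):=\operatorname{sgn}(s)\sqrt{t/\lambda}$. For $K_1>0$, on $\{T\ge K_1\}$,
$$|\delta_1(S,T)-h|\le\frac{|N_2|}{\sqrt{\lambda T}}+2|N_1|\,\mathbb 1\{|N_1|\ge|h|,\ \lambda N_1^2+N_2\ge K_1\}.\tag{11}$$
Indeed, the first term bounds $|\sqrt{T/\lambda}-|h||$, and a wrong sign requires $|N_1|\ge|h|$. We can thus choose $K_1$ so that $E_h[(\delta_1-h)^2;T\ge K_1]\le\eta$ for all $h$. Then choose $K_2$ so that $4h^2P_h(T<K_1)\le\eta$ for $|h|>K_2$.

Take a rule with maximum risk at most $M(\lambda)+\eta$ and truncate it to $[-K_2,K_2]$. The densities in (7) with $|h|\le K_2$ have an integrable envelope. Approximating the truncated rule in $L^2$ of that envelope gives a continuous $\delta_2$, bounded by $K_2$, with risk at most $M(\lambda)+2\eta$ for $|h|\le K_2$. Set
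$$\delta:=\delta_2\mathbb 1\{t<K_1\}+\delta_1\mathbb 1\{t\ge K_1\}.$$
This rule has maximum risk at most $M(\lambda)+3\eta$ and is continuous almost everywhere. By (11), and because $\lambda h^2\le K_1+|N_2|$ on $\{T<K_1\}$,
$$|\delta(h+x_1,\lambda h^2+x_2)-h|\le C(1+|x_1|+|x_2|)\quad\text{for all }h,x_1,x_2.\tag{12}$$
Also by (11), the left side tends to zero as $|h|\to\infty$ with $(x_1,x_2)$ bounded.

*Step 2: the estimator.* Let $\hat\sigma^2:=\min\{1,\mathbb E_n[(\check Y-\hat\gamma\check X)^2]\}$, which is consistent for the error variance. With independent auxiliary standard normals $N'$ and $N''$, define
$$\hat S:=\hat a(\hat\gamma-\hat m)+\sqrt{1-\hat\sigma^2}\,N',\qquad \hat T:=\lambda\hat a^2\hat D+\sqrt{1-\hat\sigma^4}\,N''.$$
Estimate $\gamma_0$ by $\hat m+\delta(\hat S,\hat T)/\hat a$, truncated to $[-\Gamma,\Gamma]$. Averaging over $(N',N'')$ removes the randomization without increasing the MSE.

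Take any sequence of structures in $\mathcal N_n$, and discard the same events as in the proof of Theorem 2(b). With $\tilde h:=\hat a\tilde g$,
$$\hat S-\tilde h=u_1+\sqrt{1-\hat\sigma^2}\,N',\qquad \hat T-\lambda\tilde h^2=\frac{\lambda\hat a^2}{\sqrt n}u_2+\sqrt{1-\hat\sigma^4}\,N''.$$
We have $\lambda a_n^2/\sqrt n\sim\nu_n/\sqrt2$. For normal errors, $\epsilon$ and $\epsilon^2-\sigma^2$ are uncorrelated, with variances $\sigma^2$ and $2\sigma^4$. By Lemma 4, this pair is bounded in $L^4$ and converges to $N(0,I_2)$.

Along a further subsequence, $\tilde h\to_ph\in[-\infty,\infty]$. The scaled error $\delta(\hat S,\hat T)-\tilde h$ is bounded in $L^4$ by (12). It converges in distribution to the error of $\delta$ in (7) if $h$ is finite, and to zero otherwise. Hence $\limsup_na_n^2R_n(\mathcal N_n)\le M(\lambda)+3\eta$. Let $\eta\downarrow0$. ∎
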